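# What does clustering of the raw data cost in ill-posed linear inverse problems?

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $M$ functions of Sobolev smoothness $r\ge 1/2$ fall into $K$ classes. Each is observed through an operator with degree of ill-posedness $\gamma>0$, in Gaussian white noise of level $\delta$, at $n=[\delta^{-2}]$ frequencies. Rajapakshage and Pensky found the minimax rate of this problem and recommended clustering as a pre-processing step. Their optimal estimator, however, discards the high frequencies before it clusters, while their simulations cluster the raw data.

We study *blind* pre-processing, which commutes with rotations of the data space. Examples are $K$-means, PCA and nearest-neighbor averaging. Let $s=r+\gamma$, $M\ge4K$ and $2\le K\le n^a$ with $a<1/(4s)$. If each function is recovered from one blindly pre-processed image, the optimal worst-case rate is the smaller of the rate without clustering and
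$$\Big(\frac{\ln K}{n}+\sqrt{\frac{K\ln K}{nM}}\Big)^{r/s}.$$
The displayed rate is that of $K$-means on the raw data.

We also prove that any such procedure that beats separate estimation by a fixed factor, however close to one, when all functions coincide must incur the displayed rate for two classes. For $M\le n^\kappa$ with $\kappa<(2s-1)/(2s+1)$, it is then polynomially worse than no clustering. In severely ill-posed problems with fixed $K$ and $M=n^\kappa$, $0<\kappa<1$, the $K$-means procedure loses only a constant factor, which we compute.

## 1 Introduction

Consider the observations
$$X_m=Af_m+\delta W_m,\qquad m=1,\dots,M, \tag{1.1}$$
where $A$ is a known compact operator, the $W_m$ are independent white noises, and at most $K$ of the functions $f_m$ are distinct. A common way to exploit the repetitions is to cluster the images $X_m$ by a general-purpose algorithm, average them within clusters, and pass the averages to a solver for the inverse problem.

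Rajapakshage and Pensky [12] asked whether this improves accuracy. Let the functions have smoothness $r$, let the singular values of $A$ decay as $j^{-\gamma}$, and put $s=r+\gamma$. They obtained the minimax rate
$$R_{\rm opt}(M,K)=(\delta^2\ln K)^{r/s}+(\delta^2K/M)^{2r/(2s+1)}. \tag{1.2}$$
For large classes, this is smaller than the risk $\tilde R\asymp\delta^{4r/(2s+1)}$ of separate estimation. They concluded that pre-clustering helps in moderately ill-posed problems and calls for caution in severely ill-posed ones.

Two different procedures enter this conclusion. The estimator that attains (1.2) clusters a selected set of reweighted low-frequency coefficients. The procedure simulated in [12] applies $K$-means to all $n$ coordinates of the raw data. We ask how far the guarantee (1.2) extends to the second procedure, or to any other pre-processing that does not know which directions of the data space are smooth.

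The answer is governed by
$$R_{\rm pre}(M,K)=(\delta^2\tau)^{r/s},\qquad \tau=\ln K+\sqrt{nK\ln K/M}. \tag{1.3}$$
For moderately ill-posed problems, under the assumptions of Section 2.3, we prove the following worst-case statements.

1. $K$-means on the raw data has rate $R_{\rm pre}$. No rotation-invariant clustering into at most $M/4$ groups does better, whatever estimate is assigned to each group (Theorems 1 and 2).
2. Over all rotation-equivariant denoisers, followed by any solver applied to each denoised image, the best rate is $\min(\tilde R,R_{\rm pre})$. If $K$ is fixed and the solver receives $p$ images per object, the best rate is $\min\{R_{\rm opt}(p,K),R_{\rm pre}(M,K)\}$ (Theorem 3).
3. With one image per object, a risk of at most $(1-\varepsilon)\tilde R$ for identical objects forces a risk of order at least $R_{\rm pre}(M,2)$ for two classes (Theorem 4).

For example, let $K=2$, $r=1$, $\gamma=2$ and $M=\sqrt n$. The rates are as follows.

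| Optimal estimator | No clustering | $K$-means on the raw data |
|:-:|:-:|:-:|
| $n^{-1/3}$ | $n^{-2/7}$ | $n^{-1/4}$ |

The quantity $\tau$ is known as the squared separation needed to recover the labels of a Gaussian mixture with unrestricted means. See Banks et al. [1], Ndaoud [9] and especially Even, Giraud and Verzelen [7], who show that exact $K$-means attains it. Computational aspects are treated in [5, 7]. Our Theorem 1, and the information bound behind Theorem 2(i), are close to these results. Smoothing before clustering has been advocated for functional data [8, 13]. The use of rotation invariance to hide structure from an algorithm appears in Ng [10].

The main contributions here are Theorems 3 and 4. They do not follow from bounds for label recovery, because a denoiser need not produce labels. It may mix an image with the others using arbitrary data-dependent weights, and the solver, which knows the smooth directions, may try to undo the mixing. We reduce the question to a bound on an angle, using an invariance argument in the spirit of Stein [14]. We then control the angle by a leave-one-out comparison and by an argument of Bauerschmidt and Bodineau [2] for spin systems.

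Section 2 sets up the model and the procedures. Section 3 states the results, Section 4 discusses them, and Section 5 gives the proofs.

## 2 Assumptions and estimation

### 2.1 Notations

For a matrix $B$, we write $B_m$ for its $m$-th column, ${\rm Span}(B)$ for its column space, and $\|B\|_F$, $\|B\|_{op}$ for its Frobenius and operator norms. The orthogonal projections on a subspace $S$ and on ${\rm Span}(B)$ are $P_S$ and $P_B$. The coordinate vectors of $\mathbb R^n$ are $e_j$. A partition of $\{1,\dots,M\}$ is identified with the $M\times M$ projection $\Pi$ that averages within its groups.

Limits are taken as $\delta\to0$, and asymptotic bounds are asserted for all sufficiently small $\delta$. The constants $c,C$ and those in $\lesssim$, $\gtrsim$, $\asymp$ do not depend on $\delta$, $M$, $p$ or, unless $K$ is declared fixed, on $K$.

### 2.2 Reduction to the matrix model

Let $A\phi_j=\nu_j^{-1}\psi_j$ be the singular value decomposition of $A$. This is the orthonormal case of the setting of [12]. As there, we keep $n=[\delta^{-2}]$ coefficients. With $Y_{jm}=\delta^{-1}\langle X_m,\psi_j\rangle$, model (1.1) becomes
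$$Y=Q+E\in\mathbb R^{n\times M},\qquad Q_{jm}=\frac{\langle f_m,\phi_j\rangle}{\delta\nu_j}, \tag{2.1}$$
where the entries of $E$ are independent standard normal variables. A squared error in $Q_{jm}$ enters the loss with weight $\omega_j=\delta^2\nu_j^2$.

### 2.3 Assumptions

The functions belong to the ball
$$\mathcal S(r,\mathcal A)=\Big\{\sum_j\theta_j\phi_j:\ \sum_j j^{2r}\theta_j^2\le\mathcal A^2\Big\},\qquad r\ge1/2,$$
and
$$\aleph_1j^\gamma e^{\alpha j^\beta}\le\nu_j\le\aleph_2j^\gamma e^{\alpha j^\beta}.$$
The problem is *moderately ill-posed* if $\alpha=0$ and $\gamma>0$, and *severely ill-posed* if $\alpha,\beta>0$. In the moderately ill-posed case we put $s=r+\gamma>1/2$ and assume
$$M\ge4K,\qquad 2\le K\le n^a\quad\text{for a fixed }a<1/(4s). \tag{2.2}$$

The maximal risk of an estimator $\hat f$ is
$$R(\hat f,K)=\sup\ M^{-1}\sum_{m=1}^M\mathbb E\|\hat f_m-f_m\|^2,$$
where the supremum is over all $f_1,\dots,f_M\in\mathcal S(r,\mathcal A)$ with at most $K$ distinct values. We also use this notation with $K=1$.

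We write $\tilde R$ for the exact minimax risk of estimating one function from one column of $Y$. In the moderately ill-posed case,
$$\tilde R\asymp n_1^{-2r}=(\delta^2n_1)^{r/s},\qquad\text{where}\quad n_p=(p/\delta^2)^{1/(2s+1)}.$$

### 2.4 Clustering and estimation

We consider two classes of procedures.

A **blind clustering estimator with at most $\bar K$ groups** first computes a partition $\hat\Pi(Y)$ into at most $\bar K$ groups such that
$$\hat\Pi(OY)=\hat\Pi(Y)\quad\text{for all orthogonal }O\in\mathbb R^{n\times n}. \tag{2.3}$$
It then assigns one estimate to each group. These estimates may depend on all of $Y$ in any way. Every clustering method based on Euclidean distances or inner products satisfies (2.3), including methods that choose the number of groups from those quantities.

A **blind pre-processing estimator of width $p$** has the form
$$\hat f_m=\Psi_m\big(T_m(Y),\,Y^TY\big),\qquad T_m(Y)\in\mathbb R^{n\times p},\qquad T_m(OY)=OT_m(Y) \tag{2.4}$$
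for all orthogonal $O$. The solver $\Psi_m$ is an arbitrary measurable map. We give it the Gram matrix, so it can tune itself to the cluster sizes or the averaging weights.

Width one covers every denoiser $T_m(Y)=Yw_m(Y^TY)$ with weights $w_m\in\mathbb R^M$. This includes hard and fuzzy cluster averages, nearest-neighbor averages, PCA and singular value shrinkage. It also includes no pre-processing, $T_m(Y)=Y_m$.

In both classes, either stage may use $\delta,K,r,\mathcal A$ and the $\nu_j$. An independent random seed is allowed if (2.3) or (2.4) holds for each of its values.

**Remark 1 (Pixel permutations).** For periodic convolution, the images on a grid are proportional to the columns of $FY$, where $F$ is the orthogonal matrix of the discrete trigonometric basis. Every column of $F$ but the first sums to zero and has entries bounded by $\sqrt{2/n}$. We call a partition *pixel-exchangeable* if (2.3) is required only for $O=F^TPF$ with $P$ a permutation matrix. This weaker condition holds for any algorithm that treats the pixels as an unordered list of features, such as clustering in the $l_1$ distance.

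**Remark 2 (The estimator of [12]).** In our notation, that estimator minimizes
$$-\sum_{j\in J}\omega_j\|e_j^TY\Pi\|^2+{\rm Pen}(J,K)$$
over partitions $\Pi$ and sets of frequencies $J$. It does not satisfy (2.3), so our lower bounds do not contradict the theorems of [12].

## 3 Estimation error

### 3.1 The upper bound for $K$-means

Let $1\le L\le N\le n$, and let $Y^{(N)}$ consist of the first $N$ rows of $Y$. Let $\hat\Pi$ be its $K$-means partition, that is, a maximizer of $\|Y^{(N)}\Pi\|_F^2$ over partitions into exactly $K$ nonempty groups, with ties broken in a fixed order. Set
$$\hat f_m=\sum_{j\le L}\delta\nu_j\,(Y\hat\Pi)_{jm}\,\phi_j. \tag{3.1}$$
For $N=n$, this estimator belongs to both classes of Section 2.4.

**Theorem 1.** *For $2\le K\le M$, the estimator (3.1) satisfies*
$$R(\hat f,K)\le\mathcal A^2L^{-2r}+C\delta^2\max_{j\le L}\nu_j^2\,\Big(\ln K+\sqrt{\frac{NK\ln K}{M}}+\frac{LK}{M}\Big).$$
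*In the moderately ill-posed case, under (2.2), a suitable $L$ gives $R(\hat f,K)\lesssim R_{\rm pre}(M,K)$ if $N=n$, and $R(\hat f,K)\lesssim R_{\rm opt}(M,K)$ if $N=L$.*

### 3.2 The lower bounds for blind clustering

**Theorem 2.** *(i) In the moderately ill-posed case, under (2.2), every blind clustering estimator with at most $M/4$ groups satisfies*
$$R(\hat f,K)\gtrsim R_{\rm pre}(M,K).$$

*(ii) There is an absolute constant $c_0>0$ such that the following holds for any $\nu_j$. Let $\hat f$ be constant on the groups of a blind or pixel-exchangeable partition with at most $\bar K$ groups. If $2\le L\le n$ and $\mathcal A^2L^{-2r}\le c_0\delta^2\nu_L^2\sqrt{n/M}$, then*
$$R(\hat f,2)\ge\mathcal A^2L^{-2r}\Big(1-\bar K/M-\sqrt{\bar K/M}\Big).$$

For $K=2$ and $M\le n$, part (ii) with $L\asymp(\delta^2\sqrt{n/M})^{-1/(2s)}$ extends part (i) to pixel-exchangeable partitions.

### 3.3 The minimax risk of blind pre-processing

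Denote by $\mathcal R_p(M,K)$ the infimum of $R(\hat f,K)$ over the estimators (2.4).

**Theorem 3.** *Let the problem be moderately ill-posed, and let (2.2) hold.*

*(i) Uniformly in $M$ and $K$,*
$$\mathcal R_1(M,K)\asymp\min\{\tilde R,\ R_{\rm pre}(M,K)\}.$$

*(ii) For fixed $K$, uniformly in $1\le p\le M$,*
$$\mathcal R_p(M,K)\asymp\min\{R_{\rm opt}(p,K),\ R_{\rm pre}(M,K)\}.$$

Thus one of two elementary strategies is always rate-optimal: apply $K$-means to the raw data, or give the solver $p$ unprocessed images.

### 3.4 The price of any gain

When $R_{\rm pre}\gg\tilde R$, one might hope for a procedure that pools the images if they appear homogeneous and otherwise does no harm. The next theorem rules this out. Recall that $\tilde R$ is the exact risk, including its constant.

**Theorem 4.** *Let the problem be moderately ill-posed and $M\ge8$. For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that, for all sufficiently small $\delta$, every blind pre-processing estimator of width one satisfies*
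$$R(\hat f,1)\le(1-\varepsilon)\tilde R\quad\Longrightarrow\quad R(\hat f,2)\ge c_\varepsilon R_{\rm pre}(M,2).$$

The factor $1-\varepsilon$ cannot be replaced by $1$, since separate estimation has risk $\tilde R$ for every $K$.

**Remark 3 (Width two).** The harm can be avoided if the solver also receives $Y_m$. The separate spectral cut-off estimate is within squared distance $C\tilde R$ of $f_m$, except with exponentially small probability. Projecting a pooled estimate on the corresponding ball preserves its gains and keeps its risk $O(\tilde R)$. By Theorem 3(ii), this does not improve the worst-case rate.

### 3.5 The advantage of clustering

**Corollary 1.** *(i) Let the problem be moderately ill-posed, let (2.2) hold, and put $M_0=K\ln K\cdot n^{(2s-1)/(2s+1)}$.*

- *If $M/M_0\to0$, every blind clustering estimator with at most $M/4$ groups satisfies $R(\hat f,K)/\tilde R\gtrsim(M_0/M)^{r/(2s)}\to\infty$.*
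- *If $M/M_0\to\infty$, then $K$-means on the raw data, with a suitable $L$, has risk $o(\tilde R)$.*
- *If $M/K\to\infty$, then $\mathcal R_1(M,K)\asymp R_{\rm opt}(M,K)$ if and only if $M\gtrsim nK/\ln K$.*

*(ii) Let the problem be severely ill-posed, let $K\ge2$ be fixed, and let $M=n^{\kappa+o(1)}$ with $0<\kappa<1$. Suppose that $K\le\bar K=o(M)$. The smallest maximal risk of a blind clustering estimator with at most $\bar K$ groups is*
$$(1+o(1))\Big(\frac{2}{1+\kappa}\Big)^{2r/\beta}\tilde R,$$
*and $K$-means on the raw data, with a suitable $L$, attains it.*

## 4 Conclusions

In moderately ill-posed problems, the full gain found in [12] carries over to blind pre-processing only when the classes contain about $n/\ln K$ objects or more. Below $M_0$, clustering of the raw data increases the worst-case risk by a power of $M_0/M$. In severely ill-posed problems the loss in Corollary 1(ii) is at most the factor $2^{2r/\beta}$. In terms of relative worst-case risk, the moderately ill-posed case therefore needs more caution. Theorem 1 gives the remedy, which is to discard the high frequencies before clustering.

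These are worst-case results. They do not prevent raw clustering from working for particular, well-separated classes. We have not determined the rates for $K$ beyond (2.2), or the joint dependence on $p$ and $K$ when both grow.

## 5 Proofs

We use two standard facts.

* The maximum of $H_0$ variables with the $\chi^2_k$ distribution, not necessarily independent, has mean at most $k+2\sqrt{k\ln H_0}+2\ln H_0$; see [3, Section 2.5].
* For $k\le l$, all singular values of an $l\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt l$ with probability at least $1-2e^{-t^2/2}$; see [6].

### 5.1 Proof of the upper bound

**Proof of Theorem 1.** Restrict all matrices to their first $N$ rows. Choose a partition $\Pi_*$ into exactly $K$ groups with $Q\Pi_*=Q$, and put $B_\Pi=Q(I-\Pi)$. Expanding the inequality $\|Y\hat\Pi\|_F^2\ge\|Y\Pi_*\|_F^2$ gives
$$\|B_{\hat\Pi}\|_F^2\le-2\langle E,B_{\hat\Pi}\rangle+\|E\hat\Pi\|_F^2-\|E\Pi_*\|_F^2.$$
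Hence, with $0/0=0$,
$$\|B_{\hat\Pi}\|_F^2\le4\max_\Pi\frac{\langle E,B_\Pi\rangle^2}{\|B_\Pi\|_F^2}+2\Big(\max_\Pi\|E\Pi\|_F^2-\|E\Pi_*\|_F^2\Big).$$
There are at most $K^M$ partitions, and $\|E\Pi\|_F^2\sim\chi^2_{NK}$ for each. The means $NK$ cancel, so
$$\mathbb E\|B_{\hat\Pi}\|_F^2\lesssim M\ln K+\sqrt{NKM\ln K}.$$
In the same way, $\mathbb E\|E^{(L)}\hat\Pi\|_F^2\lesssim LK+M\ln K$. Now $Y\hat\Pi-Q=E\hat\Pi-B_{\hat\Pi}$, and the frequencies $j>L$ contribute at most $\mathcal A^2L^{-2r}$. This proves the inequality.

For $N=n$, take $L=\lceil(\delta^2\tau)^{-1/(2s)}\rceil$. Since $L\lesssim n/\tau$ and $K/M\lesssim\tau^2/n$, we have $LK/M\lesssim\tau$, which gives $R_{\rm pre}$.

For $N=L$, use $\sqrt{LK\ln K/M}\le\ln K+LK/M$ and take
$$L\asymp\min\{(\delta^2\ln K)^{-1/(2s)},\ (\delta^2K/M)^{-1/(2s+1)}\}.\qquad\blacksquare$$

### 5.2 Reduction to models without smoothness

The lemmas of this subsection are proved in Section 5.6. The first says that, under a symmetric prior, the solver gains nothing by leaving the span of the projected images.

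**Lemma 1.** *Let $S\subset\mathbb R^n$ be a subspace. Suppose that $Q$ is bounded and that its law is invariant under the orthogonal maps of $S$, extended by the identity on $S^\perp$. If $T_m$ satisfies (2.4), then for every $S$-valued $\Psi$,*
$$\mathbb E\|\Psi(T_m,Y^TY)-P_SQ_m\|^2\ge\mathbb E\,{\rm dist}^2\big(P_SQ_m,\ {\rm Span}(P_ST_m)\big).$$

Now let the problem be moderately ill-posed, and fix $\Delta$ with $c\le\Delta^2\le\tau$. Let $d$ be the largest integer such that $8\aleph_2^2\delta^2\Delta^2(2d)^{2s}\le\mathcal A^2$, and put $S_0={\rm Span}(e_{d+1},\dots,e_{2d})$. Every vector of $S_0$ with squared norm at most $8\Delta^2$ corresponds, through (2.1), to a function in $\mathcal S(r,\mathcal A)$. By (2.2) and $s>1/2$,
$$d\asymp(\delta^2\Delta^2)^{-1/(2s)},\qquad K=o(d),\qquad d=o(n),\qquad \Delta^2\min_{d<j\le2d}\omega_j\asymp(\delta^2\Delta^2)^{r/s}. \tag{5.1}$$

An *auxiliary model* is a model $Y=Q+E$ together with a random $n\times k$ matrix $H$, $k\le K$, with the following properties. The pair $(H,Q)$ is independent of $E$. The columns of $Q$ lie in ${\rm Span}(H)$ and take at most $K$ values. Their squared norms are at most $8\Delta^2$ on the event
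$$\mathcal E=\big\{\|\Delta^{-2}H^TH-I\|_{op}\le n^{-1/5}\big\}.$$
No smoothness is imposed. In each auxiliary model used below, $\mathbb P(\mathcal E)\to1$, because $K\le\sqrt n$.

On $\mathcal E$, given $(H,Q,E)$, let $S$ be uniformly distributed among the $d$-dimensional subspaces that contain ${\rm Span}(H)$. Put
$$D_m={\rm dist}\big(Q_m,\ {\rm Span}(P_ST_m(Y))\big).$$

**Lemma 2.** *For any auxiliary model, a blind clustering estimator satisfies*
$$R(\hat f,K)\gtrsim\frac{(\delta^2\Delta^2)^{r/s}}{M\Delta^2}\,\mathbb E\big[1_{\mathcal E}\|Q(I-\hat\Pi)\|_F^2\big], \tag{5.2}$$
*and a blind pre-processing estimator satisfies*
$$R(\hat f,K)\gtrsim\frac{(\delta^2\Delta^2)^{r/s}}{M\Delta^2}\sum_m\mathbb E\big[1_{\mathcal E}D_m^2\big]. \tag{5.3}$$
*If $p\le d/9$, then for each $m$, on $\mathcal E$ and outside an event of probability $o(1)$,*
$$\|P_Sy\|^2\ge\max\{\|P_Hy\|^2,\ d/(4n)\}\quad\text{for all unit }y\in{\rm Span}(T_m). \tag{5.4}$$

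We need two Gaussian models. In both, $\sigma^2=\Delta^2/n$.

In **Model I**, the columns $\mu_1,\dots,\mu_K$ of $H$ are independent $N(0,\sigma^2I_n)$ vectors, the labels $z(m)$ are independent and uniform on $\{1,\dots,K\}$, and $Q_m=\mu_{z(m)}$. Write $z_{-m}$ for all labels but the $m$-th.

**Lemma 3.** *Fix $m$ in Model I.*

*(a) There is an absolute constant $c_1>0$ with the following property. If $\Delta^2\le c_1\tau$, and $q_1,\dots,q_K\ge0$ are functions of $(Y,z_{-m})$ with $\sum_kq_k\le1$, then $\mathbb Eq_{z(m)}\le3/5$.*

*(b) There is a matrix $\bar H$, depending only on $(Y,z_{-m})$, such that every $y=y(Y)$ with $\|y\|\le1$ satisfies*
$$\mathbb E\|(H-\bar H)^Ty\|^2\le\sigma^2(K+\Delta^2).$$

In **Model II**, $H=h\sim N(0,\sigma^2I_n)$ and $Q=hz^T$, where $z$ is independent of $h$ and uniform on $\{-1,1\}^M$.

**Lemma 4.** *In Model II, let $M\le n$ and $\lambda=\Delta^2\sqrt{M/n}\le1/16$. The total variation distance between the laws of $Y$ and $E$ is at most $\lambda$. Moreover, there is an event $\mathcal F$, determined by $Y$, with $\mathbb P(\mathcal F)\ge1-C\sqrt\lambda$, on which*
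$$\mathbb E[hh^T\mid Y]\preceq\frac{\sigma^2(1+\Delta^2)}{1-2\sqrt\lambda}\,I_n. \tag{5.5}$$

For large $\Delta$, the unit vector $y=Y_m/\|Y_m\|$ already has $\langle h,y\rangle^2\approx\sigma^2\Delta^2$. So (5.5) says that, for small $\lambda$, no direction computed from all the images is appreciably better aligned with $h$ than a single raw image.

### 5.3 Proofs of the minimax lower bounds

**Proof of Theorem 2.** (i) Use Model I with $\Delta^2=c_1\tau$. Let $\mathcal C_m$ be the group that contains $m$. If $|\mathcal C_m|\ge2$, let $q^{(m)}_k$ be the fraction of its other members that have label $k$. Otherwise put $q_k^{(m)}=0$.

On $\mathcal E$, distinct columns of $H$ are at squared distance at least $\Delta^2$. Therefore
$$\|Q(I-\hat\Pi)\|_F^2=\sum_m\frac1{2|\mathcal C_m|}\sum_{i\in\mathcal C_m}\|Q_m-Q_i\|^2\ge\frac{\Delta^2}4\sum_m\Big(1\{|\mathcal C_m|\ge2\}-q^{(m)}_{z(m)}\Big).$$
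At most $M/4$ objects are singletons. By Lemma 3(a), the last sum, restricted to $\mathcal E$, has expectation at least $(3/4-3/5-o(1))M$. Now apply (5.2).

(ii) Let $f_m=z_m\mathcal AL^{-r}\phi_L$ with independent uniform signs $z_m$. Then $Q=\Delta e_Lz^T$, where now $\Delta=\mathcal AL^{-r}/(\delta\nu_L)$, so that $M\Delta^4/n\le c_0^2$. Since $\hat f$ is constant on groups,
$$\sum_m\|\hat f_m-f_m\|^2\ge\mathcal A^2L^{-2r}\,(M-z^T\hat\Pi z). \tag{5.6}$$
Let $O$ be uniform on the group under which $\hat\Pi$ is invariant. Replacing $e_L$ by $Oe_L$ does not change the joint law of $(z,\hat\Pi)$.

The overlap $\rho=\langle e_L,Oe_L\rangle$ satisfies $\mathbb Ee^{t\rho}\le e^{32t^2/n}$ for all $t$. For the orthogonal group this is standard. For pixel permutations, $\rho$ has mean zero and a transposition changes it by at most $8/n$, so the bound follows from Azuma's inequality.

Let $\Lambda_{O,z}$ be the likelihood ratio of the mean $\Delta Oe_Lz^T$ against pure noise, and let $\mathbb E_0$ be expectation under pure noise. Put $G_{mi}(Y)=\mathbb E_{O,z}[z_mz_i\Lambda_{O,z}(Y)]$. Two independent copies of $(O,z)$ give, for $m\ne i$,
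$$\mathbb E_0G_{mi}^2=\mathbb E\big[\sinh^2(\Delta^2\rho)\cosh^{M-2}(\Delta^2\rho)\big]\le\mathbb E\big[\Delta^4\rho^2e^{M\Delta^4\rho^2/2}\big]\le\frac{C\Delta^4}{n}\le\frac1M,$$
provided that $c_0$ is small. Since ${\rm Tr}\,\hat\Pi=\|\hat\Pi\|_F^2\le\bar K$, the Cauchy–Schwarz inequality yields
$$\mathbb E\,z^T\hat\Pi z\le\bar K+\mathbb E_0\sum_{m\ne i}\hat\Pi_{mi}G_{mi}\le\bar K+\sqrt{\bar KM}.$$
Substitute this into (5.6). $\blacksquare$

**Proof of Theorem 3.** (i) Separate estimation and Theorem 1 give the upper bound.

For the lower bound, use Model I with $\Delta^2=\eta\min(\tau,n_1)$, where $\eta\le c_1$ is a small constant. By (5.1), $d\gtrsim n_1$ with a constant independent of $\eta$. We may therefore choose $\eta$ so that $4\sqrt{(K+\Delta^2)/d}\le1/5$.

Fix $m$, and put $y=T_m/\|T_m\|$, with $y=0$ if $T_m=0$. Define
$$b=H^Ty/\sigma,\qquad\bar b=\bar H^Ty/\sigma,\qquad q_k(x)=\frac{x_k^2}{\max(\|x\|^2,\ d/4)}\quad(x\in\mathbb R^K).$$
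We have $\langle Q_m,y\rangle^2=\Delta^2b_{z(m)}^2/n$. On $\mathcal E$,
$$\|P_Hy\|^2\ge\|H^Ty\|^2/\|H\|_{op}^2=(1+o(1))\|b\|^2/n.$$
Since $Q_m\in S$, inequality (5.4) implies, with probability $1-o(1)$,
$$D_m^2=\|Q_m\|^2-\frac{\langle Q_m,y\rangle^2}{\|P_Sy\|^2}\ge\Delta^2\big(1-q_{z(m)}(b)-o(1)\big).$$
Here the fraction is zero if $y=0$.

The vector $x/\max(\|x\|,\sqrt d/2)$ is the projection of $2x/\sqrt d$ on the unit ball. Hence $\sum_kq_k\le1$, and each $q_k$ is $4/\sqrt d$-Lipschitz. As $\bar b$ is a function of $(Y,z_{-m})$, the two parts of Lemma 3 give
$$\mathbb Eq_{z(m)}(b)\le\mathbb Eq_{z(m)}(\bar b)+4\sqrt{(K+\Delta^2)/d}\le4/5.$$
Thus $\mathbb E[1_{\mathcal E}D_m^2]\ge(1/5-o(1))\Delta^2$. By (5.3), the risk is at least of order $(\delta^2\Delta^2)^{r/s}\asymp\min(R_{\rm pre},\tilde R)$.

(ii) The upper bound $R_{\rm pre}$ follows from Theorem 1. To obtain $R_{\rm opt}(p,K)$, split the objects into batches whose sizes are of order $p$ and at most $p$. Let $T_m$ consist of the raw images in the batch of $m$, padded with zeros. The solver applies (3.1) with $N=L$ to the batch. If the batch has fewer than $4K$ members, it estimates separately.

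For the lower bound, put $u=\min(\sqrt{n/M},\,n_p/p)$. For fixed $K$, the asserted rate is of order $\delta^{2r/s}+(\delta^2u)^{r/s}$.

The first term is a lower bound for all estimators. Indeed, take $\Delta=1$ and $Q_m=z_me_{d+1}$ with independent signs. The Bayes risk is then a positive constant times $\omega_{d+1}\asymp\delta^{2r/s}$.

It remains to consider $u\ge1$, so that $M\le n$ and $p\le n_p$. Use Model II with $\Delta^2=\eta u$, where $\eta$ is a small constant. Then $\lambda\le\eta$, and (5.1) gives
$$p(1+\Delta^2)\le2n_p\le C\eta^{1/(2s)}d.$$
In particular $p\le d/9$. When (5.4) holds,
$$D_m^2\ge\|h\|^2-\frac{4n}{d}\|P_{T_m}h\|^2.$$
By (5.5), $\mathbb E[1_{\mathcal F}\|P_{T_m}h\|^2]\le2p\sigma^2(1+\Delta^2)$. Consequently, for small $\eta$,
$$\mathbb E[1_{\mathcal E}D_m^2]\ge\Delta^2\Big(1-C\sqrt\eta-\frac{8p(1+\Delta^2)}d-o(1)\Big)\ge\frac{\Delta^2}2.$$
Inequality (5.3) completes the proof. $\blacksquare$

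### 5.4 Proof of the price of any gain

**Proof of Theorem 4.** We first show that a gain for identical objects requires the pre-processing to amplify their common signal. By Lemma 4, it cannot amplify a hidden difference between two classes. Its output then contains the two components in the wrong proportion.

Choose a small $\eta\in(0,1/2]$ depending on $\varepsilon$, and then a small $\lambda>0$ depending on $\varepsilon$ and $\eta$. Put $\Delta^2=\lambda\sqrt{n/M}$. Let $C_\eta$ be the constant specified in Step 1.

If $\Delta^2\le C_\eta n_1$, then $R_{\rm pre}(M,2)$ is at most a constant, depending on $\varepsilon$, times $\tilde R$. Theorem 3(i) then gives the conclusion. So assume $\Delta^2>C_\eta n_1$. In this case $M\le n$, $\Delta\to\infty$ and $\Delta^2\le\sqrt n$.

Put $y_m=T_m/\|T_m\|$, with $y_m=0$ if $T_m=0$. Write $\bar{\mathbb P}$ for a probability averaged over $m$.

*Step 1: a nearly least favorable prior on the sphere of radius $\Delta$.* By the formula for the linear minimax risk over an ellipsoid [11], there are numbers $x_j$ such that
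$$\sum_{j\le n}j^{2r}\omega_jx_j^2\le\mathcal A^2,\qquad\sum_{j\le n}\frac{\omega_jx_j^2}{1+x_j^2}\ge\tilde R-\mathcal A^2n^{-2r}=(1-o(1))\tilde R.$$
The indices $j<\eta n_1$ contribute at most $\sum_{j<\eta n_1}\omega_j\le C\eta\tilde R$ to the second sum. The indices $j>n_1/\eta$ contribute at most $\mathcal A^2(\eta/n_1)^{2r}\le C\eta\tilde R$.

Split the remaining indices into sets $J_l$ on which both $j^{2r}$ and $\omega_j$ vary by a factor of at most $1+\eta$. Their number can be bounded in terms of $\eta$. Discard the sets with fewer than $\sqrt{n_1}$ elements, at a cost of $o(\tilde R)$. For the others, put
$$d_l=|J_l|,\qquad S_l={\rm Span}(e_j:j\in J_l),\qquad\underline\omega_l=\min_{j\in J_l}\omega_j,\qquad\Delta_l^2=(1+\eta)^{-3}\sum_{j\in J_l}x_j^2.$$
Concavity of $x\mapsto x/(1+x)$ gives
$$\sum_l\underline\omega_l\frac{\Delta_l^2d_l}{d_l+\Delta_l^2}\ge(1-C\eta)\tilde R. \tag{5.7}$$
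Also $\sum_l\Delta_l^2\le C\delta^{-2}(\eta n_1)^{-2s}=C_\eta n_1$, which defines $C_\eta$.

Let $v\in\mathbb R^n$ have independent components that are uniform on the spheres of radius $\Delta_l$ in $S_l$. Let its first coordinate be $(\Delta^2-\sum_l\Delta_l^2)^{1/2}$, and let its other coordinates vanish. Then $\|v\|=\Delta$ and
$$\sum_jj^{2r}\omega_jv_j^2\le\mathcal A^2/(1+\eta)+\omega_1\Delta^2\le\mathcal A^2.$$
Thus $Q=v\mathbf 1^T$ defines a prior on admissible configurations with one class.

*Step 2: a gain requires amplification.* Under this prior, put $e=v/\Delta$ and $t_m=\langle y_m,e\rangle$. By (2.4), the law of $t_m$ given $v$ depends only on $\Delta$. Moreover, given $v$, $t_m$ and $y_m\ne0$, the direction of $y_m-t_me$ is uniform in $e^\perp$.

For $|t_m|<1$, represent that direction by $\xi_\perp=\xi-\langle\xi,e\rangle e$, where $\xi\sim N(0,I_n)$ is independent of $(v,t_m)$. Then $y_m$ is proportional to $\ell v+\xi$, where
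$$\ell=\frac1\Delta\Big(\frac{t_m\|\xi_\perp\|}{\sqrt{1-t_m^2}}-\langle\xi,e\rangle\Big).$$
Let $\xi_l'$ be the coordinate of $P_{S_l}\xi$ along $P_{S_l}v$, and let $\xi_l''$ be the orthogonal remainder. Then
$${\rm dist}^2\big(P_{S_l}v,\ \mathbb RP_{S_l}y_m\big)=\frac{\Delta_l^2\|\xi_l''\|^2}{\|\xi_l''\|^2+(\ell\Delta_l+\xi_l')^2}.$$

Suppose that $nt_m^2\le(1+\eta)\Delta^2$. With conditional probability $1-o(1)$, we have $\ell^2\le1+2\eta$ and, for all $l$, $\|\xi_l''\|^2=(1+o(1))d_l$ and $(\xi_l')^2=o(d_l)$. The last display is then at least $(1-C\eta)\Delta_l^2d_l/(d_l+\Delta_l^2)$. This bound on the squared distance is trivial if $y_m=0$ or $\Delta_l=0$.

Apply Lemma 1 to each $S_l$ and use (5.7). We obtain
$$R(\hat f,1)\ge(1-C\eta)\,\tilde R\ \bar{\mathbb P}\{nt_m^2\le(1+\eta)\Delta^2\},$$
with $C$ independent of $\eta$. Choose $\eta$ so that $C\eta\le\varepsilon/2$. The hypothesis of the theorem then implies
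$$\bar{\mathbb P}\{nt_m^2>(1+\eta)\Delta^2\}\ge\varepsilon/2. \tag{5.8}$$

*Step 3: amplification distorts a hidden difference.* Fix $g\in\mathbb R^n$ with $\|g\|=\Delta$, and now put $t_m=\langle y_m,g\rangle/\Delta$. By equivariance, (5.8) holds for $Y=g\mathbf 1^T+E$.

Consider the auxiliary model
$$Y=g\mathbf 1^T+hz^T+E,\qquad H=(g,h),$$
with $h$ and $z$ as in Model II. It has two classes. Apply Lemma 4 to $Y-g\mathbf 1^T$. The events
$$\mathcal B_m=\mathcal F\cap\{nt_m^2>(1+\eta)\Delta^2\}$$
are determined by $Y$ and satisfy $\bar{\mathbb P}(\mathcal B_m)\ge\varepsilon/2-\lambda-C\sqrt\lambda\ge\varepsilon/4$ for small $\lambda$.

On $\mathcal B_m$, define $\zeta_m=z_m\langle h,y_m\rangle/\langle g,y_m\rangle$. By (5.5), for small $\lambda$,
$$\mathbb E[\zeta_m^2\mid Y]\le\frac{1+\Delta^2}{(1-2\sqrt\lambda)\,nt_m^2}\le\frac{1+\Delta^{-2}}{(1-2\sqrt\lambda)(1+\eta)}\le1-\frac\eta2.$$
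By Markov's inequality, $\zeta_m^2\le1-\eta/4$ with conditional probability at least $\eta/4$. In that case $|\zeta_m|\le1-\eta/8$.

The vector $w=z_mh-\zeta_mg$ lies in $S$ and is orthogonal to $y_m$, hence to $P_Sy_m$. If $\mathcal E$ also holds, then
$$D_m\ge\frac{|\langle g+z_mh,\ w\rangle|}{\|w\|}\ge\frac{\Delta^2(1-\zeta_m-o(1))}{2\Delta}\ge\frac{\eta\Delta}{20}.$$
This occurs with $\bar{\mathbb P}$-probability at least $\varepsilon\eta/16-o(1)$. Since $\Delta^2$ is of order $\lambda\tau$ for $K=2$ and $M\le n$, inequality (5.3) gives $R(\hat f,2)\ge c_\varepsilon R_{\rm pre}(M,2)$. $\blacksquare$

### 5.5 Proof of the comparison with and without clustering

**Proof of Corollary 1.** (i) We have $R_{\rm pre}/\tilde R\asymp(\tau/n_1)^{r/s}$ and
$$\tau/n_1\asymp\sqrt{M_0/M}+(\ln K)/n_1,$$
where the last term tends to zero. The first two claims follow from Theorems 2(i) and 1.

For the third, $M/K\to\infty$ implies $R_{\rm opt}=o(\tilde R)$. Since $s>1/2$,
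$$(\delta^2K/M)^{2r/(2s+1)}\lesssim(\delta^2\tau)^{4r/(2s+1)}=o(R_{\rm pre}).$$
By Theorem 3(i), $\mathcal R_1\asymp R_{\rm opt}$ is therefore equivalent to $\tau\lesssim\ln K$, that is, to $M\gtrsim nK/\ln K$.

(ii) Here $\delta^2\sqrt{n/M}=n^{-(1+\kappa)/2+o(1)}$. For a small $\eta>0$, take integers $L_\pm$ with
$$L_\pm^\beta\sim(1\pm\eta)\frac{(1+\kappa)\ln n}{4\alpha}.$$
With $L=L_-$ and $N=n$, the second term in Theorem 1 is at most a negative power of $n$. With $L=L_+$, the condition of Theorem 2(ii) holds. Letting $\eta\to0$ shows that the smallest risk is asymptotic to
$$\mathcal A^2\Big(\frac{(1+\kappa)\ln n}{4\alpha}\Big)^{-2r/\beta}.$$

For a single function, take instead $L_\pm^\beta\sim(1\pm\eta)\ln n/(2\alpha)$. Spectral cut-off at $L_-$ has risk at most $(1+o(1))\mathcal A^2L_-^{-2r}$. The two functions $\pm\mathcal AL_+^{-r}\phi_{L_+}$ give laws at total variation distance $o(1)$. Hence $\tilde R\sim\mathcal A^2(\ln n/(2\alpha))^{-2r/\beta}$, and the claim follows. $\blacksquare$

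### 5.6 Proofs of supplementary statements

**Proof of Lemma 1.** After projecting on a centered ball that contains $P_SQ_m$, we may assume that $\Psi$ is bounded. For an orthogonal map $O$ of $S$, the pairs $(Q,Y)$ and $(OQ,OY)$ have the same law, and $Y$ and $OY$ have the same Gram matrix. By (2.4) and Jensen's inequality, the Haar average
$$\bar\Psi(T,G)=\int O^T\Psi(OT,G)\,dO$$
has Bayes risk no larger than that of $\Psi$. It satisfies $\bar\Psi(OT,G)=O\bar\Psi(T,G)$.

Given $T$, let $O$ equal $-I$ on the orthogonal complement of ${\rm Span}(P_ST)$ in $S$, and the identity on the orthogonal complement of that subspace. Then $OT=T$, so $\bar\Psi(T,G)=O\bar\Psi(T,G)$. This means that $\bar\Psi(T,G)\in{\rm Span}(P_ST)$. $\blacksquare$

**Proof of Lemma 2.** Condition on $\mathcal E$. Let $O_0=O_0(H)$ be an orthogonal matrix that maps ${\rm Span}(H)$ into $S_0$. Given $H$, draw two matrices independently of each other and of $(Q,E)$: a uniform orthogonal map $O_1$ of $S_0$, and a uniform orthogonal map $O_2$ of ${\rm Span}(H)^\perp$. Put $O=O_1O_0O_2$.

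The matrix $OE$ is standard Gaussian and independent of $OQ$. The columns of $OQ$ lie in $S_0$ and correspond to functions in $\mathcal S(r,\mathcal A)$. Thus $OY$ is the data matrix under an admissible prior, and this prior is invariant under the orthogonal maps of $S_0$. The subspace $S=O^TS_0$ has the law prescribed in Section 5.2.

The maximal risk is at least the Bayes risk on the coordinates of $S_0$. For a blind clustering estimator, $\hat\Pi(OY)=\hat\Pi(Y)$. A matrix whose columns are constant on the groups is at distance at least $\|Q(I-\hat\Pi)\|_F$ from $OQ$. With (5.1), this gives (5.2).

For a blind pre-processing estimator,
$${\rm dist}\big(OQ_m,\ {\rm Span}(P_{S_0}T_m(OY))\big)=D_m.$$
So Lemma 1 and (5.1) give (5.3).

Finally, condition on $(H,Y)$. The orthogonal complement of ${\rm Span}(H)$ in $S$ is distributed as the span of a standard Gaussian matrix $\Gamma$ with $d-k$ columns in ${\rm Span}(H)^\perp$. The subspace $(I-P_H){\rm Span}(T_m)$ is now fixed and has dimension at most $p\le d/9$. With probability $1-o(1)$, every $x$ in it satisfies
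$$\|P_\Gamma x\|\ge\frac{\|\Gamma^Tx\|}{\|\Gamma\|_{op}}\ge\frac{\sqrt{d-k}-\sqrt p-o(\sqrt d)}{(1+o(1))\sqrt n}\,\|x\|\ge\sqrt{\frac d{4n}}\,\|x\|.$$
Hence $\|P_Sy\|^2\ge\|P_Hy\|^2+\frac d{4n}(1-\|P_Hy\|^2)$ for unit $y\in{\rm Span}(T_m)$, which implies (5.4). $\blacksquare$

**Proof of Lemma 3.** Let $N_k$ be the number of $i\ne m$ with $z(i)=k$. Given $z_{-m}$ and the columns $Y_i$, $i\neq m$, the vectors $\mu_k$ are independent $N(\bar\mu_k,v_kI_n)$, where
$$v_k=\frac{\sigma^2}{1+N_k\sigma^2},\qquad\bar\mu_k=v_k\sum_{i\ne m,\ z(i)=k}Y_i.$$
Given in addition that $z(m)=k$, we have $Y_m\sim N(\bar\mu_k,(1+v_k)I_n)$.

(a) The label $z(m)$ is independent of $z_{-m}$ and of the other columns. Its mutual information $\mathcal I$ with $(Y,z_{-m})$ is therefore at most the mean Kullback–Leibler divergence of the last law from $N(0,(1+\sigma^2)I_n)$. Using $\mathbb E[\|\bar\mu_k\|^2\mid z_{-m}]=n(\sigma^2-v_k)$ and $\mathbb EN_k\le M/K$, we get
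$$\mathcal I\le\frac n2\,\mathbb E\ln\frac{1+\sigma^2}{1+v_1}\le\frac n2\,\mathbb E(\sigma^2-v_1)\le\frac12\min\Big(\Delta^2,\frac{M\Delta^4}{nK}\Big)\le c_1\ln K,$$
provided that $\Delta^2\le c_1\tau$ and $c_1\le1/2$.

Under the product of the marginal laws, $q_{z(m)}$ has mean at most $1/K$. If $\mathbb Eq_{z(m)}>3/5$, the data processing inequality shows that $\mathcal I$ is at least the divergence of Bernoulli$(3/5)$ from Bernoulli$(1/K)$. This divergence is at least $c\ln K$ for all $K\ge2$. Taking $c_1<c$ gives a contradiction.

(b) Put $\bar H=(\bar\mu_1,\dots,\bar\mu_K)$. Given $(Y,z)$, each $\mu_k$ has covariance at most $\sigma^2I_n$. Its mean is $\bar\mu_k$ if $k\ne z(m)$, and
$$\bar\mu_k+\frac{v_k}{1+v_k}(Y_m-\bar\mu_k)$$
if $k=z(m)$. Given the labels, the added vector has expected squared norm $nv_k^2/(1+v_k)\le\sigma^2\Delta^2$. Since $y$ is determined by $Y$, the variances contribute at most $K\sigma^2$ to $\mathbb E\|(H-\bar H)^Ty\|^2$, and this shift contributes at most $\sigma^2\Delta^2$. $\blacksquare$

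**Proof of Lemma 4.** Let $z'$ be an independent copy of $z$. Since $\sigma^4M^2\le\lambda^2$, the second moment of the likelihood ratio against pure noise is
$$\mathbb E\big(1-\sigma^4\langle z,z'\rangle^2\big)^{-n/2}\le\mathbb E\exp\big(\lambda^2\langle z,z'\rangle^2/M\big)\le(1-2\lambda^2)^{-1/2}\le1+2\lambda^2.$$
This gives the total variation bound.

Given $z$, the rows of $Y$ are independent $N(0,I_M+\sigma^2zz^T)$ vectors, and $M\sigma^2\le\sqrt{M/n}\le1$. The singular value bound gives $\mathbb E\|Y^TY-nI\|_{op}\le C\sqrt{nM}$. By Markov's inequality, the event
$$\mathcal F=\big\{\sigma^2\|Y^TY-nI\|_{op}\le\sqrt\lambda\big\}$$
has probability at least $1-C\sqrt\lambda$.

Put $v=\sigma^2/(1+M\sigma^2)$. Given $(Y,z)$, we have $h\sim N(vYz,vI_n)$, so
$$\mathbb E[hh^T\mid Y]=vI_n+v^2\,Y\,\mathbb E[zz^T\mid Y]\,Y^T. \tag{5.9}$$
The posterior law of $z$ is proportional to $\exp(z^TJz/2)$, where $J=v(Y^TY-nI)$. It has mean zero, and $\|J\|_{op}\le\sqrt\lambda$ on $\mathcal F$.

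We bound its covariance by the method of [2], working conditionally on $Y\in\mathcal F$. Let $B=(J+\sqrt\lambda I)^{1/2}$, so that $\|B\|_{op}^2\le2\sqrt\lambda$. Let $\varphi=Bz+\xi$ with an independent $\xi\sim N(0,I_M)$. As $\|z\|^2=M$, the joint density of $(z,\varphi)$ is proportional to
$$\exp\big(\langle B\varphi,z\rangle-\|\varphi\|^2/2\big).$$
Given $\varphi$, the $z_i$ are therefore independent with means $\tanh((B\varphi)_i)$. The negative log-density of $\varphi$ has Hessian at least $I-B^2\succeq(1-2\sqrt\lambda)I$.

The Brascamp–Lieb inequality [4] states that, if this Hessian is at least $cI$, then ${\rm Var}\,G(\varphi)\le c^{-1}\mathbb E\|\nabla G(\varphi)\|^2$ for smooth $G$. For a unit vector $x$, the function $G(\varphi)=\mathbb E[\langle x,z\rangle\mid\varphi]$ has gradient of norm at most $\|B\|_{op}$. The law of total variance gives
$${\rm Var}\langle x,z\rangle\le1+\frac{2\sqrt\lambda}{1-2\sqrt\lambda}=\frac1{1-2\sqrt\lambda}.$$
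On $\mathcal F$ we also have $\sigma^2\|Y\|_{op}^2\le\Delta^2+\sqrt\lambda$. Substituting both bounds into (5.9) yields
$$\mathbb E[hh^T\mid Y]\preceq\sigma^2\Big(1+\frac{\Delta^2+\sqrt\lambda}{1-2\sqrt\lambda}\Big)I_n\preceq\frac{\sigma^2(1+\Delta^2)}{1-2\sqrt\lambda}\,I_n.\qquad\blacksquare$$

## References

[1] Banks, J., Moore, C., Vershynin, R., Verzelen, N. and Xu, J. (2016). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. arXiv:1607.05222.

[2] Bauerschmidt, R. and Bodineau, T. (2019). A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.*, **276**, 2582–2588.

[3] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

[4] Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.*, **22**, 366–389.

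[5] Carpentier, A. and Verzelen, N. (2026). Low-degree lower bounds for clustering in moderate dimension. arXiv:2602.23023.

[6] Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366. North-Holland.

[7] Even, B., Giraud, C. and Verzelen, N. (2024). Computation-information gap in high-dimensional clustering. arXiv:2402.18378.

[8] Hitchcock, D. B., Booth, J. G. and Casella, G. (2007). The effect of pre-smoothing functional data on cluster analysis. *J. Stat. Comput. Simul.*, **77**, 1043–1055.

[9] Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. *Ann. Statist.*, **50**, 2096–2126.

[10] Ng, A. Y. (2004). Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. In *Proc. 21st International Conference on Machine Learning*.

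[11] Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.*, **16**, 120–133.

[12] Rajapakshage, R. and Pensky, M. (2018). Is clustering advantageous in statistical ill-posed linear inverse problems? arXiv:1810.06989.

[13] Serban, N. and Wasserman, L. (2005). CATS: clustering after transformation and smoothing. *J. Amer. Statist. Assoc.*, **100**, 990–999.

[14] Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. In *Proc. Third Berkeley Symp. Math. Statist. Probab.*, Vol. 1, 197–206.
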